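\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\U}{\mathcal U}
\newcommand{\N}{\mathcal N}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Ob}{\mathcal O}
\DeclareMathOperator{\tr}{tr}

\title{Acousto-electric tomography of bounded measurable conductivities
in the plane needs exactly three power densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many power densities $\sigma|\nabla u_i|^2$ are needed in
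planar acousto-electric tomography (AET) when the conductivity is only
measurable and bounded between positive constants. Two are never enough.
Given any two boundary currents and any conductivity that is H\"older
continuous on some disc, we construct uncountably many conductivities,
arbitrarily close to it in $L^\infty$ and equal to it outside the disc, which
share both power densities and both boundary voltages. On a simply connected
Lipschitz domain, three suitably chosen currents do give uniqueness. The
counterexamples also show that, for every nonzero current, the tangential cone
condition fails in every $L^\infty$ neighbourhood of such a conductivity. They
are obtained by a convex integration scheme that preserves four Jacobian
identities exactly.
\end{abstract}

\section{Introduction}

Electrical conductivity distinguishes biological tissues, and it jumps at the
interfaces between them. Boundary measurements alone recover it with poor
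resolution. Acousto-electric tomography (AET) perturbs the body by ultrasound
and thereby measures the electrical power dissipated at interior points
\cite{ABCTF}. Each injected current requires its own acoustic scan, so one
wants to know how few currents will do.

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain, and let
$L^\infty_+(\Omega)$ be the set of measurable functions bounded between
positive constants. For $\sigma\in L^\infty_+(\Omega)$ and a current
$f_i\in H^{-1/2}(\partial\Omega)$ of mean zero, the potential
$u_i=u_i(\sigma)\in H^1(\Omega)$, normalized to have boundary mean zero, solves
\begin{equation}\label{eq:pde}
-\nabla\cdot(\sigma\nabla u_i)=0\ \text{ in }\Omega,\qquad
\sigma\partial_\nu u_i=f_i\ \text{ on }\partial\Omega .
\end{equation}
The data are the power densities $H_i(\sigma)=\sigma|\nabla u_i|^2$. A cross
term $\sigma\nabla u_1\cdot\nabla u_2$ is obtained from the further current
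$f_1+f_2$, and we count it as a third measurement.

The existing theory mostly concerns regular conductivities. In the plane,
three power densities give uniqueness \cite{CFGK} and Lipschitz stability in
$W^{1,\infty}$ \cite{BBMT}. One power density leads to a hyperbolic Cauchy
problem \cite{Bal}. For two, the linearized problem is elliptic wherever the
two electric fields are neither parallel nor orthogonal \cite{BHK}, which
suggests that two well-chosen currents might suffice. Kuchment and Steinhauer
\cite{KS} work with three planar measurements and remark that it is unclear
whether so many are necessary.

Reconstruction algorithms, on the other hand, aim at discontinuous
conductivities. Adesokan, Jensen, Jin and Knudsen \cite{AJJK} use total
variation regularization. Zhu, Liu and Zhong \cite{ZLZ} pose the problem on
$\mathcal S=\{\sigma:\lambda\le\sigma\le1/\lambda\text{ a.e.}\}$ and solve it
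by a two-point gradient method of Kaczmarz type. They reconstruct from three
power densities, and their convergence theorem assumes the tangential cone
condition
\begin{equation}\label{eq:tcc}
\|H_i(\tilde\sigma)-H_i(\sigma)-H_i'(\sigma)(\tilde\sigma-\sigma)\|
\le\eta\|H_i(\tilde\sigma)-H_i(\sigma)\| .
\end{equation}
We settle the number of measurements in this class of conductivities.
\begin{enumerate}
\item \emph{No two currents suffice} (Theorem \ref{th:main}, the main result).
Let $\sigma_0\in L^\infty_+(\Omega)$ be H\"older continuous on a disc $B$. For
any $f_1,f_2$ there are uncountably many conductivities, arbitrarily close to
$\sigma_0$ in $L^\infty$ and equal to it outside $B$, with the same $H_1,H_2$
and the same potentials outside $B$.
\item For every nonzero current, \eqref{eq:tcc} fails in every $L^\infty$
neighbourhood of such a $\sigma_0$ (Corollary \ref{cor:tcc}).
\item If $\Omega$ is simply connected, three currents satisfying a convexity
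condition determine every $\sigma\in L^\infty_+(\Omega)$ (Theorem
\ref{th:three}). This short complement is the measurable version of the
uniqueness result of \cite{CFGK}, and it covers the full-boundary currents used
in \cite{ZLZ}.
\end{enumerate}
Result (i) holds even when the linearization at $\sigma_0$ is elliptic. We know
of no earlier nonuniqueness theorem for two power densities. It does not assert
that the constructed conductivities are continuous or of bounded variation, or
that their common data equal those of $\sigma_0$.

The proof uses convex integration, which was applied to scalar conductivity
equations by Astala, Faraco and Sz\'ekelyhidi \cite{AFS}. Power densities are
Jacobian determinants, hence weakly continuous, so an error in them cannot be
removed by later oscillations. Four Jacobian identities must therefore hold
exactly at every step. M\"uller and \v Sver\'ak \cite{MS} treated one
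prescribed minor, and their theorem supplies our initial map. To keep all four
identities we correct each oscillation by the implicit function theorem. The
linearized constraints have a cokernel, which produces quadratic obstructions
of the kind known from linearization stability in general relativity
\cite{FMM}. We remove these by area-preserving deformations.

Nonuniqueness has recently been shown for Calder\'on's problem with rough
scalar conductivities in dimension three \cite{OAI}, and \cite{Sharp} contains
an analogue of our Lemma \ref{lem:iso} in dimensions $n\ge3$. We do not use
these results. In the plane, the full set of boundary measurements does
determine a bounded measurable conductivity \cite{AP}.

Section 2 collects the tools. Section 3 describes the iteration and proves its
convergence. Section 4 applies it to AET.

\section{Preliminaries}

Let $\DD$ be the unit disc, $J$ the rotation by $\pi/2$, and
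$\{u,v\}=\partial_1u\,\partial_2v-\partial_2u\,\partial_1v$. We fix
$\alpha\in(0,1)$. On a disc, $u\in H^1$ solves $\nabla\cdot(\sigma\nabla u)=0$
if and only if it has a stream function $v\in H^1$, that is,
\begin{equation}\label{eq:stream}
\nabla v=\sigma J\nabla u .
\end{equation}
In that case $\sigma|\nabla u|^2=\{u,v\}$. Suppose that $\sigma,u,v$ are
changed inside a disc $B\Subset\Omega$, that \eqref{eq:stream} still holds, and
that the changes of $u$ and $v$ lie in $H^1_0(B)$. Then the new $u$ solves
\eqref{eq:pde} with the same current, since the change of flux is $-J$ times
the gradient of an $H^1_0(B)$ function.

For maps $U=(u_1,u_2)$ and $V=(v_1,v_2)$ put
\[
h_1=\{u_1,v_1\},\qquad h_2=\{u_2,v_2\},\qquad h_3=\{u_1,v_2\}-\{u_2,v_1\}.
\]
Where $DU$ is invertible, let $T=(DU)^{-1}DV$ and $A=TJ$. Then
$h_3=\det DU\,\tr T$. So $h_3=0$ if and only if $A$ is symmetric, and both
pairs $(u_i,v_i)$ satisfy \eqref{eq:stream} if and only if $A=\sigma I$. We
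write $Z^0\in\R^{4\times2}$ for the gradient with $DU=I$, $DV=-J$, which has
$A=I$.

If $Tn=-at$ and $Tt=n/b$ for a positively oriented basis $n,t$, then
\begin{equation}\label{eq:form}
DU\,n=bq,\qquad DU\,t=p,\qquad DV\,n=-ap,\qquad DV\,t=q
\end{equation}
for some $p,q\in\R^2$. Conversely, \eqref{eq:form} with $a,b>0$ and independent
$p,q$ defines a gradient with such a $T$, and
\begin{equation}\label{eq:h}
h_3=0,\qquad \det T=a/b,\qquad h_i=\frac{ap_i^2+bq_i^2}{\det(n,t)}\quad(i=1,2).
\end{equation}
Changing only $a$ and $b$ moves the gradient in a rank-one direction.

We use four published results. Denote by $C_*^{j,\alpha}$ the functions in
$C^{j,\alpha}(\R^2)$ supported in $\overline\DD$.

\begin{theorem}[Bogovski\u{\i} operator, \cite{CM}]\label{th:bog}
For each $j\ge0$ there is a bounded linear map
$\mathcal B:C_*^{j,\alpha}\to(C_*^{j+1,\alpha})^2$ such that
$\nabla\cdot\mathcal Bf=f$ whenever $\int f=0$.
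\end{theorem}

\begin{theorem}[\cite{MS}]\label{th:ms}
Let $O$ be a bounded, relatively open subset of $SL_2(\R)$ containing matrices
$M_\pm$ with $\operatorname{rank}(M_+-M_-)=1$ and $M_++M_-=2I$. There is a
Lipschitz map $\Psi$ with $\Psi(x)=x$ outside $\DD$, which is affine with
$D\Psi\in O$ on each of countably many disjoint open sets covering almost all
of $\DD$.
\end{theorem}

\begin{theorem}[Measurable Riemann mapping theorem, \cite{AIM}]\label{th:mrm}
Let $\mathcal J$ be a bounded measurable matrix field with $\mathcal J^2=-I$
and $\det(e_1,\mathcal Je_1)>0$, equal to $J$ outside $\DD$. There is a
quasiconformal homeomorphism $F$ of the plane with $DF\,\mathcal J=J\,DF$ a.e.\
and $F(z)=z+O(1/z)$ at infinity. It preserves null sets, and composition with
$F^{-1}$ preserves $H^1_{\rm loc}$ and obeys the chain rule.
\end{theorem}

\begin{theorem}[\cite{AN}]\label{th:an}
Let $\Omega$ be simply connected and $\gamma\in L^\infty_+(\Omega)$. Suppose
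that both components of $V\in H^1(\Omega)^2\cap C(\overline\Omega)^2$ solve
$\nabla\cdot(\gamma\nabla v)=0$, and that $V|_{\partial\Omega}$ is a
sense-preserving homeomorphism onto the boundary of a convex domain. Then
$\det DV>0$ a.e.
\end{theorem}

Next we consider a general system of Jacobian constraints. Let
$\omega:\R^N\times\R^N\to\R^m$ be bilinear and skew-symmetric. For
$Z\in\R^{N\times2}$ put
\[
Q(Z)=\omega(Ze_1,Ze_2),\qquad \Sigma=\{Z:Q(Z)=0\}.
\]
Define the first-order operator $L_Z$ by
$Q(Z+D\phi)=Q(Z)+L_Z\phi+Q(D\phi)$. Its symbol is
$L_Z(\xi)e=\omega(e,ZJ\xi)$, and
$Q(Z+e\otimes\xi)=Q(Z)+L_Z(\xi)e$. Let
\[
\X=(C_*^{1,\alpha})^N,\qquad
\Y=\Big\{f\in(C_*^{0,\alpha})^m:\int f=0\Big\}.
\]
Jacobians are null Lagrangians, so $Q(D\phi)$ and $L_{DW}\phi$ belong to $\Y$
whenever $\phi\in\X$ and $W\in C^{1,\alpha}(\overline\DD)^N$. Let $\N$ be the
space of polynomials $g:\R^2\to\R^m$ with $L_Z^*g=0$, taken modulo constants.
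The use of the Nullstellensatz in the next proof goes back to Smith
\cite{Smith}.

\begin{lemma}\label{lem:linear}
Suppose that $L_Z(\xi):\C^N\to\C^m$ is onto for every
$\xi\in\C^2\setminus\{0\}$.
\begin{enumerate}
\item The space $\N$ is finite-dimensional. The operator $L_Z$ maps $\X$ onto
$\Y_0=\{f\in\Y:\int g\cdot f=0\text{ for all }g\in\N\}$ and has a bounded
linear right inverse $G:\Y_0\to\X$.
\item Let $\xi\in\R^2$ be a unit vector, $L_Z(\xi)e=0$ and
$\chi\in C_c^\infty(\R^2)$. There are smooth maps $w_\lambda$, supported in
$\operatorname{supp}\chi$, with $L_Zw_\lambda=0$ and
$Dw_\lambda=\chi\cos(\lambda\xi\cdot x)\,e\otimes\xi+O(1/\lambda)$ uniformly as
$\lambda\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $m\times m$ minors of $L_Z(\zeta)$ vanish simultaneously only at $\zeta=0$.
By the Nullstellensatz their ideal contains all monomials of some degree $d$.
Cramer's rule then gives real matrix polynomials $M_\beta$, homogeneous of
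degree $d-1$, with
\begin{equation}\label{eq:null}
L_Z(\zeta)M_\beta(\zeta)=\zeta^\beta I,\qquad |\beta|=d .
\end{equation}

(i) Let $f$ be orthogonal to the polynomials of degree less than $d$. Then
$\mathcal Bf$ is orthogonal to the curl-free polynomial fields of degree less
than $d-1$. Its remaining moments of that degree factor through the curl, so
they can be cancelled by adding $J\nabla S$, where $S\in C_c^\infty(\DD)$
depends linearly on these moments. This does not change the divergence.
Repeating the argument $d$ times, we obtain
$f=\sum_{|\beta|=d}\partial^\beta F_\beta$, with $F_\beta\in C_*^{d,\alpha}$
depending linearly and boundedly on $f$. By \eqref{eq:null},
$L_Z\sum M_\beta(\partial)F_\beta=f$. Thus $L_Z$ has a bounded right inverse on
a closed subspace of finite codimension. Every functional annihilating $L_Z\X$
vanishes on this subspace, so it is given by a polynomial $g$ of degree less
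than $d$, and $L_Z^*g=0$. Conversely, every element of $\N$ annihilates
$L_Z\X$. The right inverse extends to $\Y_0$ by adding finitely many
dimensions.

(ii) By \eqref{eq:null} there is a homogeneous $M$ with
$L_Z(\zeta)M(\zeta)=(\xi\cdot\zeta)^dI$. Let $\varphi$ be the periodic function
of mean zero with $\varphi^{(d+1)}=\cos$, and take
\[
w_\lambda=\lambda^{-d-1}\big[(\xi\cdot\partial)^d-M(\partial)L_Z\big]
\big(\chi\,\varphi(\lambda\xi\cdot x)\,e\big).\qedhere
\]
\end{proof}

\section{Iterative construction under Jacobian constraints}

A solution of $L_Zw=0$ can be the first-order term of an exact solution only if
$Q(Dw)$ lies in the range of $L_Z$. For a disc $D$ we therefore put
\[
\mathcal K(D)=\{w\in C_c^\infty(D)^N:L_Zw=0\},\qquad
\Ob(w)g=\int g\cdot Q(Dw)\quad(g\in\N).
\]
This defines a quadratic map $\Ob:\mathcal K(D)\to\N^*$. We call $Z\in\Sigma$
\emph{regular} if
\begin{itemize}
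\item[(R1)] $L_Z(\xi)$ is onto for every $\xi\in\C^2\setminus\{0\}$;
\item[(R2)] for every disc $D$, the map $\Ob$ has a zero in $\mathcal K(D)$ at
which its derivative is onto.
\end{itemize}
Condition (R2) is automatic when $\N=\{0\}$. We work under the following
hypotheses.

\begin{assumption}\label{ass}
The set $\U\subset\Sigma$ is bounded, relatively open, and consists of regular
matrices. The function $\Lambda:\U\to[0,\infty)$ is locally the restriction of
a smooth function, and $K\subset\Sigma$. Moreover:
\begin{enumerate}
\item for each $Z\in\U$ there is a rank-one matrix $Y$ such that
$Z+sY\in\Sigma$ for small $s$ and
$\frac{d^2}{ds^2}\Lambda(Z+sY)|_{s=0}<0$;
\item if $Z_j\in\U$, $Z_j\to Z$ and $\sup_j\Lambda(Z_j)<\infty$, then
$Z\in\U\cup K$.
\end{enumerate}
\end{assumption}

One step of the iteration lowers $\int\Lambda(DW)$ without leaving $\Sigma$.

\begin{lemma}\label{lem:step}
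Let Assumption \ref{ass} hold and let $Z\in\U$. There are $c_Z,\eta_Z>0$ with
the following property. If $W\in C^{1,\alpha}(\overline\DD)^N$ satisfies
$Q(DW)=0$ and $\|DW-Z\|_{C^{0,\alpha}}<\eta_Z$, then there is $\phi\in\X$ such
that $DW+D\phi$ takes values in $\U$ and
\[
\int_\DD\Lambda(DW+D\phi)\le\int_\DD\Lambda(DW)-c_Z|\DD| .
\]
\end{lemma}

\begin{proof}
Extend $\Lambda$ smoothly near $Z$, and let $\Lambda''$ be its Hessian at $Z$.
Write $Y=e\otimes\xi$ with $|\xi|=1$. Then $L_Z(\xi)e=0$ and
$\Lambda''[Y,Y]<0$. Choose disjoint discs $D_1,D_2\subset\DD$ and
$0\ne\chi\in C_c^\infty(D_1)$. The waves of Lemma \ref{lem:linear}(ii) satisfy
\[
\int\Lambda''[Dw_\lambda,Dw_\lambda]\to\tfrac12\Lambda''[Y,Y]\int\chi^2<0,
\qquad \Ob(w_\lambda)\to0,
\]
where the second limit holds because $Q$ vanishes on rank-one matrices.

Let $w_0\in\mathcal K(D_2)$ be given by (R2). After multiplying it by a small
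nonzero constant, we may assume that $|\int\Lambda''[Dw_0,Dw_0]|$ is less than
the modulus of the first limit. The inverse function theorem, applied on a
finite-dimensional affine subspace of $\mathcal K(D_2)$, gives
$w_0^\lambda\to w_0$ with $\Ob(w_0^\lambda)=-\Ob(w_\lambda)$. Fix a large
$\lambda$ and put $w=w_\lambda+w_0^\lambda$. The two supports are disjoint, so
\begin{equation}\label{eq:wave}
L_Zw=0,\qquad\Ob(w)=0,\qquad\int\Lambda''[Dw,Dw]<0,
\end{equation}
and $\Ob'(w)$ maps some finite-dimensional space
$\mathcal K_0\subset\mathcal K(D_2)$ isomorphically onto $\N^*$.

We now correct $w$. Let $\Pi$ be a projection in $\Y$ with kernel $\Y_0$, and
identify its range with $\N^*$. For $(f,\kappa)\in\Y_0\times\mathcal K_0$ put
$\psi=w+\kappa+Gf$. Let $E$ range over the Banach space of gradients of maps in
$C^{1,\alpha}(\overline\DD)^N$. Then
\[
Q(Z+sE+sD\psi)=Q(Z+sE)+s(f+s\mathcal R),\qquad
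\mathcal R=Q(D\psi)+L_E\psi\in\Y .
\]
Consider the system
\[
f+s(I-\Pi)\mathcal R=0,\qquad \Pi\mathcal R=0 .
\]
It is polynomial in $(f,\kappa,s,E)$, and it holds at the origin by
\eqref{eq:wave}. Its derivative there with respect to $(f,\kappa)$ is
triangular, with diagonal entries $I$ and $\Ob'(w)|_{\mathcal K_0}$. The
implicit function theorem gives $\psi_{s,E}\in\X$, continuous near
$(s,E)=(0,0)$, with $\psi_{0,0}=w$ and
\[
Q(Z+sE+sD\psi_{s,E})=Q(Z+sE).
\]
Since $\int D\psi_{s,0}=0$, Taylor's formula yields
\[
\int_\DD\big(\Lambda(Z+sD\psi_{s,0})-\Lambda(Z)\big)
=\frac{s^2}2\int\Lambda''[Dw,Dw]+o(s^2).
\]
Fix $s>0$ so small that this is negative and that the values of
$Z+sD\psi_{s,0}$ lie in $\U$. By continuity in $E$, the function
$\phi=s\psi_{s,E}$ with $E=(DW-Z)/s$ has the required properties when $\eta_Z$
is small.
\end{proof}

\subsection{Convergence}

By a partition of unity there is a continuous function
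$\gamma:\U\to(0,\infty)$ such that every $Z'\in\U$ satisfies
\begin{equation}\label{eq:gamma}
|Z'-Z|<\eta_Z/2\quad\text{and}\quad2\gamma(Z')\le c_Z
\qquad\text{for some }Z\in\U .
\end{equation}
It measures the progress made in each step.

\begin{theorem}\label{th:conv}
Let Assumption \ref{ass} hold. Let $\Omega'\subset\R^2$ be bounded and open,
and let $W\in C^{1,\alpha}_{\rm loc}(\Omega')^N$ satisfy $DW\in\U$ everywhere.
There is a Lipschitz map $\phi$, vanishing outside $\Omega'$, such that
$|D\phi|\le\operatorname{diam}\U$ and $DW+D\phi\in K$ a.e.\ in $\Omega'$.
\end{theorem}

\begin{proof}
By Vitali's covering theorem it suffices to treat a disc $B$ with
$\overline B\subset\Omega'$. Put $W_0=W$. Suppose that
$W_k\in C^{1,\alpha}(\overline B)^N$ has been constructed, with
$DW_k(\overline B)\subset\U$.

For $x\in B$, the gradient of $y\mapsto W_k(x+ry)/r$ tends to $DW_k(x)$ in
$C^{0,\alpha}(\overline\DD)$ as $r\to0$. By \eqref{eq:gamma} and Lemma
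\ref{lem:step}, on every sufficiently small disc $D$ centred at $x$ we can
lower $\int_D\Lambda(DW_k)$ by at least $\int_D\gamma(DW_k)$. Choose finitely
many disjoint discs of this kind that carry half of $\int_B\gamma(DW_k)$, and
modify $W_k$ on each. The resulting $W_{k+1}$ belongs to
$C^{1,\alpha}(\overline B)^N$, equals $W$ near $\partial B$, has gradient in
$\U$, and satisfies
\begin{equation}\label{eq:descent}
\int_B\Lambda(DW_{k+1})\le\int_B\Lambda(DW_k)-\frac12\int_B\gamma(DW_k).
\end{equation}
On each disc, $DW_{k+1}-DW_k$ has mean zero and is bounded by
$\operatorname{diam}\U$. Taking the discs small enough, we also get
\[
\Big|\int_BDW_j:(DW_{k+1}-DW_k)\Big|\le2^{-k}\qquad(j\le k).
\]
It follows that, for $l>k$,
\[
\|DW_l-DW_k\|_{L^2}^2\le\|DW_l\|_{L^2}^2-\|DW_k\|_{L^2}^2+2^{2-k}.
\]
The norms $\|DW_k\|_{L^2}$ are bounded, so this inequality shows first that they
converge and then that $DW_k$ is a Cauchy sequence. Hence $W_k\to W_\infty$ in
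$H^1(B)$, and $DW_k\to DW_\infty$ a.e.\ along a subsequence.

By \eqref{eq:descent} and Fatou's lemma,
$\liminf\Lambda(DW_k(x))<\infty$ along this subsequence for a.e.\ $x$.
Assumption \ref{ass}(ii) gives $DW_\infty(x)\in\U\cup K$. Also
$\sum_k\int_B\gamma(DW_k)<\infty$, so $\gamma(DW_k(x))\to0$ a.e. Since $\gamma$
is continuous and positive on $\U$, we have $DW_\infty(x)\notin\U$ a.e. Take
$\phi=W_\infty-W$ in $B$.
\end{proof}

\section{Application to acousto-electric tomography}

Throughout this section $0<\varepsilon<1$. We call a positive function $\sigma$
\emph{$\varepsilon$-flat} if $\sigma+\sigma^{-1}\le2+2\varepsilon$ a.e. Such
functions tend uniformly to $1$ as $\varepsilon\to0$.

\subsection{Removing anisotropy}

We first apply Theorem \ref{th:conv} with the single constraint $h_3=0$.

\begin{lemma}\label{lem:iso}
Let $\Omega'$ be a disc or an annulus, and let
$(U,V)\in C^{1,\alpha}(\overline{\Omega'})^4$. Suppose that on
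$\overline{\Omega'}$ the matrix $DU$ is invertible, $h_3=0$, and the
eigenvalues of $A$ lie in $((1+\varepsilon)^{-1},1+\varepsilon)$. Then we can
add to $(U,V)$ a Lipschitz map, vanishing outside $\Omega'$ and wherever $A$ is
scalar, so that the new pair has $A=\sigma I$ a.e.\ in $\Omega'$ with $\sigma$
$\varepsilon$-flat.
\end{lemma}

\begin{proof}
Take $N=4$ and $Q=h_3$. Every $Z\in\Sigma$ with invertible $DU$ is regular.
Indeed, variations of $V$ alone give
$L_Z\phi=\{u_1,\phi_4\}-\{u_2,\phi_3\}$, which implies (R1) and $\N=\{0\}$.

Suppose that $A$ is positive definite and not scalar. Let $t$ be a unit
eigenvector for its larger eigenvalue $a$, let $n=-Jt$, and let $1/b$ be the
smaller eigenvalue. Then \eqref{eq:form} holds with $ab>1$. Write $a=c+\theta$
and $b=c-\theta$. Let $\U$ consist of these matrices for which
\[
\rho_1=1+\varepsilon-c,\qquad\rho_2=R-|p|^2-|q|^2,\qquad
\rho_3=|\det(p,q)|-1/R
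\]
are positive. It is bounded and relatively open. For large $R$ it contains the
given gradient at every point where $A$ is not scalar. Put
$\Lambda=4-\theta^2+\sum_j\rho_j^{-1}$, which is smooth and nonnegative on
$\U$.

Varying $\theta$ alone moves along a rank-one line in $\Sigma$ and fixes the
$\rho_j$. This gives Assumption \ref{ass}(i). A limit of matrices with bounded
$\Lambda$ has the form \eqref{eq:form} with $ab\ge1$ and all $\rho_j>0$. If
$ab>1$, it lies in $\U$. If $ab=1$, then $A=aI$ and
$a+a^{-1}=2c<2+2\varepsilon$. Let $K$ be the set of the latter matrices, and
apply Theorem \ref{th:conv} on the open set where $A$ is not scalar.
\end{proof}

\subsection{Nonuniqueness for uniform fields}

Now let $N=8$, $W=(U,V,\tilde U,\tilde V)$ and
\[
Q=(h_1-\tilde h_1,\ h_2-\tilde h_2,\ h_3,\ \tilde h_3).
\]
Tildes indicate quantities computed from $(\tilde U,\tilde V)$, and $\tilde Z$
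denotes the last four rows of $Z$. For $\tau\in\C^2$ put
\[
\mathcal E(\tau)=(DU\tau)_1(DV\tau)_2+(DU\tau)_2(DV\tau)_1 .
\]

\begin{lemma}\label{lem:reg}
Let $Z\in\Sigma$ have invertible $DU$, $D\tilde U$ and positive $h_1,h_2$. If
$\mathcal E$ and $\tilde{\mathcal E}$ have no common zero in
$\C^2\setminus\{0\}$, then $Z$ is regular.
\end{lemma}

\begin{proof}
Let $\tau=J\xi\ne0$, $p=DU\tau$ and $q=DV\tau$. A vector $(c_1,c_2,c_3)$
annihilates the range of the symbol of the linearization of $(h_1,h_2,h_3)$
precisely when
\[
c_1q_1+c_3q_2=c_2q_2-c_3q_1=c_1p_1-c_3p_2=c_2p_2+c_3p_1=0 .
\]
These equations imply $c_j\mathcal E(\tau)=0$ for $j=1,2,3$. So this symbol is
onto when $\mathcal E(\tau)\ne0$. In that case a vector $(c_1,\dots,c_4)$
annihilating the range of $L_Z(\xi)$ has $c_1=c_2=c_3=0$. It also satisfies
$c_4D\tilde U\tau=0$, so it vanishes. The case $\tilde{\mathcal E}(\tau)\ne0$
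is symmetric. This proves (R1).

For a vector field $X\in C_c^\infty(\R^2)^2$ let $w_X=(0,\tilde ZX)$. Then
\[
L_Zw_X=-(\nabla\cdot X)\,(h_1,h_2,0,0),\qquad
Q(Dw_X)=-\det DX\,(h_1,h_2,0,0).
\]
The first identity shows that $h_1g_1+h_2g_2$ is constant for every $g\in\N$.
Consequently, if $X$ is divergence-free, then $L_Zw_X=0$ and $\Ob(w_X)=0$.
Moreover, $g_1$ is nonconstant whenever $g\ne0$ in $\N$. Otherwise $g_2$ would
be constant, and variations of $V$ and $\tilde V$ would give
$\{g_3,u_i\}=\{g_4,\tilde u_i\}=0$ for $i=1,2$, making $g$ constant.

Let $P=(P',\tilde P)\in\mathcal K(D)$. Let $k_i$ be the linearization of
$\tilde h_i$ at $Z$ in the direction $P$, and put $k_P=k_1-(h_1/h_2)k_2$. We
claim that, for divergence-free $X\in C_c^\infty(D)^2$,
\begin{equation}\label{eq:affine}
\Ob(P+w_X)g=\Ob(P)g+\int k_P\,\nabla g_1\cdot X .
\end{equation}
Define
$\mathfrak b(\Phi_1,\Phi_2)=Q(D\Phi_1+D\Phi_2)-Q(D\Phi_1)-Q(D\Phi_2)$. Since
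$X\cdot\nabla$ is a derivation of the bracket $\{\cdot,\cdot\}$,
\[
\mathfrak b(X\cdot\nabla\Phi_1,\Phi_2)+\mathfrak b(\Phi_1,X\cdot\nabla\Phi_2)
=X\cdot\nabla\mathfrak b(\Phi_1,\Phi_2).
\]
With $\Phi_1=(0,\tilde Zx)$ and $\Phi_2=(0,\tilde P)$, this reads
\[
\mathfrak b(w_X,P)+L_Z(X\cdot\nabla\Phi_2)=-X\cdot\nabla(k_1,k_2,0,0).
\]
Pair it with $g$, integrate by parts, and use
$\nabla g_2=-(h_1/h_2)\nabla g_1$. This proves \eqref{eq:affine}. The last
integral in \eqref{eq:affine} vanishes for all such $X$ only if
$\{k_P,g_1\}\equiv0$.

Every disc supports some $P$ with $L_ZP=0$ and $k_P\not\equiv0$. To see this,
take a real unit $\xi$ with
$\mathcal E(J\xi)\tilde{\mathcal E}(J\xi)\ne0$. Both three-component symbols
are onto, so some amplitude $e$ makes both equal to $(1,0,0)$. Then
$L_Z(\xi)e=0$, and Lemma \ref{lem:linear}(ii) gives
$k_P=\chi\cos(\lambda\xi\cdot x)+O(1/\lambda)$.

Given $g\ne0$ in $\N$, place such a $P$ in a small neighbourhood of a point
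where $\nabla g_1\ne0$. Such points are dense, since $g_1$ is a nonconstant
polynomial. All level curves of $g_1$ leave this neighbourhood, so
$\{k_P,g_1\}\not\equiv0$. Adding at most $\dim\N$ such maps with disjoint
supports, we obtain one $P\in\mathcal K(D)$ with $\{k_P,g_1\}\not\equiv0$ for
every $g\ne0$. By \eqref{eq:affine}, the map $X\mapsto\Ob(P+w_X)$ is then
affine and onto $\N^*$. Any of its zeros proves (R2).
\end{proof}

Let $K_\varepsilon$ be the set of $Z\in\Sigma$, with $DU$ and $D\tilde U$
invertible, such that
\begin{equation}\label{eq:target}
T=-\sigma\mathcal J,\qquad\tilde T=-\tilde\sigma\mathcal J,\qquad
\mathcal J^2=-I,\qquad\|\mathcal J-J\|\le\tfrac12
\end{equation}
for some $\mathcal J$ and some $\varepsilon$-flat numbers
$\sigma\ne\tilde\sigma$. Thus the two pairs belong to different scalar
conductivities for a common conformal structure.

\begin{lemma}\label{lem:segments}
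There are $M_\pm\in SL_2(\R)$ with $\operatorname{rank}(M_+-M_-)=1$ and
$M_++M_-=2I$, such that each of $(Z^0,Z^0M_\pm)$ lies in a set $\U_\pm$
satisfying Assumption \ref{ass} with $K=K_\varepsilon$.
\end{lemma}

\begin{proof}
Consider labels $\ell=(n,t,p,q,\tilde p,\tilde q,c)$, where $n,t$ is a
positively oriented basis of unit vectors and
$\tilde p_1^2\tilde q_2^2\ne\tilde p_2^2\tilde q_1^2$. For $\theta\in\R$ put
$a=c+\theta$ and $b=c-\theta$, and determine $\tilde a,\tilde b$ from
\[
\tilde a\tilde p_i^2+\tilde b\tilde q_i^2=ap_i^2+bq_i^2\qquad(i=1,2).
\]
Using \eqref{eq:form} for both pairs, with the same $n,t$, we obtain a matrix
$\Gamma(\ell,\theta)\in\Sigma$. It moves on a rank-one line as $\theta$ varies.
Put $\mu=ab-\tilde a\tilde b$. If $a,b,\tilde a,\tilde b$ are positive and
$\mu=0$, the three equations in \eqref{eq:target} hold with
\begin{equation}\label{eq:ends}
\sigma=\sqrt{a/b},\qquad\tilde\sigma=\sqrt{\tilde a/\tilde b},\qquad
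\mathcal Jn=\sqrt{ab}\,t,\qquad\mathcal Jt=-n/\sqrt{ab}.
\end{equation}

\emph{Step 1: two segments with endpoints in $K_\varepsilon$.}
Let $R_\varphi$ be the rotation by $\varphi$. For small $\delta>0$ and
$\vartheta=\pm\delta$, define
\[
M_\pm=R_{-\delta}\begin{pmatrix}1&2\tan\vartheta\\0&1\end{pmatrix}R_\delta
=R_{\tilde\varphi}\begin{pmatrix}1/m&0\\0&m\end{pmatrix}R_{-\varphi},
\]
where
\[
m=\tan\Big(\frac\pi4+\frac\vartheta2\Big),\qquad
\varphi=-\frac\pi4-\delta+\frac\vartheta2,\qquad
\tilde\varphi=-\frac\pi4-\delta-\frac\vartheta2 .
\]
Then $(Z^0,Z^0M_\pm)=\Gamma(\ell_0,0)$, where $\ell_0$ is given by
\[
n=q=R_\varphi e_1,\quad t=p=R_\varphi e_2,\quad
\tilde q=mR_{\tilde\varphi}e_1,\quad\tilde p=mR_{\tilde\varphi}e_2,\quad c=1 .
\]
This label is admissible because $\cos2\tilde\varphi\ne0$. Along its line,
\[
\tilde a=\frac{1+k\theta}{m^2},\qquad\tilde b=\frac{1-k\theta}{m^2},\qquad
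k=\frac{\cos2\varphi}{\cos2\tilde\varphi}
=\frac{\sin(2\delta-\vartheta)}{\sin(2\delta+\vartheta)},
\]
and hence
\[
\mu=(1-k^2m^{-4})(\theta_*^2-\theta^2),\qquad
\theta_*^2=\frac{m^4-1}{m^4-k^2}.
\]
As $\delta\to0$, we have $k\to1/3$ and $\theta_*^2\sim9\delta/2$ for
$\vartheta=\delta$. For $\vartheta=-\delta$ we have $k\to3$ and
$\theta_*^2\sim\delta/2$. In both cases $\mu$ has two simple real zeros
$\pm\theta_*$. Between them $\mu=O(\delta)$, and $a,b,\tilde a,\tilde b$ tend to
$1$. Since $k\ne1$, \eqref{eq:ends} shows that
$\Gamma(\ell_0,\pm\theta_*)\in K_\varepsilon$ for small $\delta$, with strict
inequalities.

\emph{Step 2: regularity on the closed segments.}
Neither $\mathcal E(t)=\cos2\varphi$ nor
$\tilde{\mathcal E}(t)=m^2\cos2\tilde\varphi$ vanishes. From \eqref{eq:form},
\begin{align*}
\mathcal E(n+zt)/\mathcal E(t)&=z^2+2z\cot(2\delta-\vartheta)-ab,\\
\tilde{\mathcal E}(n+zt)/\tilde{\mathcal E}(t)
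&=z^2+2m^{-2}z\cot(2\delta+\vartheta)-\tilde a\tilde b .
\end{align*}
A common root $z\in\C$ would satisfy
\[
2z\big(\cot(2\delta-\vartheta)-m^{-2}\cot(2\delta+\vartheta)\big)=\mu .
\]
The factor in parentheses is asymptotic to $\pm2/(3\delta)$, so
$z=O(\delta^2)$. At such a $z$ the first polynomial equals $-1+O(\delta)$,
which is a contradiction. Thus Lemma \ref{lem:reg} applies for all
$|\theta|\le\theta_*$ when $\delta$ is small. We now fix $\delta$.

\emph{Step 3: thickening the segments.}
The properties just proved are stable under small changes of the label. So for
some small $r>0$ and all $|\ell-\ell_0|\le r$, the polynomial $\mu$ has simple
zeros $\theta_-(\ell)<0<\theta_+(\ell)$, the closed segment between them
consists of regular matrices, and its endpoints lie in $K_\varepsilon$. Put
\[
\U_\pm=\{\Gamma(\ell,\theta):|\ell-\ell_0|<r,\
\theta_-(\ell)<\theta<\theta_+(\ell)\}.
\]
On this set, $T\tilde T$ has eigenvectors $n,t$ with eigenvalues $-\tilde a/b$
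and $-a/\tilde b$, which are distinct because $\mu\ne0$. As $n,t$ are close to
fixed orthonormal vectors, they are uniquely and smoothly determined by the
matrix. Hence so are $\ell$ and $\theta$.

The set is relatively open. Indeed, for every nearby matrix of $\Sigma$ the
product $T\tilde T$ still has distinct real eigenvalues. Since $T$ and
$\tilde T$ are traceless, $T\tilde T+\tilde TT=\tr(T\tilde T)I$. Therefore both
$T$ and $\tilde T$ interchange the two eigenlines of $T\tilde T$. By
\eqref{eq:form} and \eqref{eq:h}, the matrix equals $\Gamma(\ell,\theta)$ for
nearby parameters.

Finally take $\Lambda=(r^2-|\ell-\ell_0|^2)^{-1}+1-\theta^2$. It is strictly
concave along each segment. Where it is bounded, $\ell$ stays in a compact
subset of $\{|\ell-\ell_0|<r\}$, so every limit lies in $\U_\pm$ or is an
endpoint of a segment. This is Assumption \ref{ass}.
\end{proof}

\begin{proposition}\label{prop:cell}
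On every disc $D$ there are $\varepsilon$-flat conductivities $\sigma$ and
$\tilde\sigma$, differing on a set of positive measure, and maps
$(U,V),(\tilde U,\tilde V)\in Z^0x+H^1_0(D)^4$, such that for $i=1,2$
\[
\nabla v_i=\sigma J\nabla u_i,\qquad
\nabla\tilde v_i=\tilde\sigma J\nabla\tilde u_i,\qquad
\sigma|\nabla u_i|^2=\tilde\sigma|\nabla\tilde u_i|^2\quad\text{a.e. in }D .
\]
\end{proposition}

\begin{proof}
We have $(Z^0,Z^0M)\in\Sigma$ for every $M\in SL_2(\R)$. Apply Theorem
\ref{th:ms} to
\[
O=\{M\in SL_2(\R):(Z^0,Z^0M)\in\U_+\cup\U_-\}.
\]
Then apply Theorem \ref{th:conv} to $(Z^0x,Z^0\Psi(x))$ on each affine piece.
The modifications have uniformly bounded gradients. We obtain a Lipschitz map
$W$, equal to $(Z^0x,Z^0x)$ outside $\DD$, with $DW\in K_\varepsilon$ a.e.\ in
$\DD$. Define $\sigma,\tilde\sigma,\mathcal J$ by \eqref{eq:target} in $\DD$,
and by $1,1,J$ outside. They are measurable, being continuous functions of
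$DW$.

Let $F$ be given by Theorem \ref{th:mrm}. By the chain rule, the two pairs in
$W\circ F^{-1}\in H^1_{\rm loc}$ satisfy \eqref{eq:stream} with the scalar
conductivities $\sigma\circ F^{-1}$ and $\tilde\sigma\circ F^{-1}$. These
differ a.e.\ on $F(\DD)$. The identities $h_i=\tilde h_i$ persist, because both
sides are multiplied by the same Jacobian.

It remains to restore the boundary values. Let $\chi\in C_c^\infty(\DD)$ equal
$1$ for $|y|\le1/2$, and put
\[
F_R(y)=y+\chi\big(y/(2R)\big)\big(F^{-1}(y)-y\big).
\]
For large $R$, the map $W\circ F_R$ equals $W\circ F^{-1}$ on the disc
$\{|y|\le R\}$, which contains $F(\DD)$. For $|y|\ge R$ both of its pairs equal
$Z^0F_R$, with $DF_R=I+O(R^{-2})$, and $F_R(y)=y$ for $|y|\ge2R$. On the
annulus $R<|y|<2R$ this common pair is smooth and has $h_3=0$ and
$A=I+O(R^{-2})$. Apply Lemma \ref{lem:iso} there, using the same modification
for both pairs. This proves the assertion on the disc of radius $2R$.
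Translation and the scaling $W\mapsto rW(\cdot/r)$ give it on every disc.
\end{proof}

\subsection{Nonuniqueness for two arbitrary currents}

\begin{theorem}\label{th:main}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain, and let
$\sigma_0\in L^\infty_+(\Omega)$ be H\"older continuous on a disc
$B\Subset\Omega$. Let $f_1,f_2\in H^{-1/2}(\partial\Omega)$ have mean zero, and
let $\rho>0$. There are pairwise distinct conductivities
$\sigma_\iota\in L^\infty_+(\Omega)$, $\iota\in\{0,1\}^{\mathbb N}$, such that
\begin{enumerate}
\item $\|\sigma_\iota-\sigma_0\|_{L^\infty}<\rho$, and $\sigma_\iota=\sigma_0$
outside $B$;
\item $u_i(\sigma_\iota)=u_i(\sigma_0)$ outside $B$, for $i=1,2$;
\item $H_1(\sigma_\iota)$ and $H_2(\sigma_\iota)$, as elements of
$L^1(\Omega)$, do not depend on $\iota$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha\in(0,1)$ be a H\"older exponent of $\sigma_0$. The potentials $U$
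and their stream functions $V$ lie in $C^{1,\alpha}_{\rm loc}(B)$. By the remark
after \eqref{eq:stream}, it suffices to modify them in a small disc.

\emph{Step 1: reduction to an invertible $DU$.}
Suppose that $\det DU\equiv0$ in $B$. On a sufficiently small disc, the
solutions with Dirichlet data $x_1$ and $x_2$ have independent gradients at the
centre, by rescaling and the Schauder estimate. If $u_1,u_2$ are both constant
in $B$, we use these two solutions in their place. Otherwise we may assume that
$\nabla u_1\ne0$ on a small disc, where $(u_1,v_1)$ are coordinates. Since
$\{u_1,u_2\}=\{v_1,v_2\}=0$, locally $u_2=\beta_1(u_1)$ and
$v_2=\beta_2(v_1)$. Then \eqref{eq:stream} gives
$\beta_1'(u_1)=\beta_2'(v_1)$, so both derivatives equal one constant. We
replace $u_2$ by a local solution whose gradient is independent of
$\nabla u_1$ at the centre.

In either case the original potentials are locally affine functions of the new
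$u_1$, so the conclusion for the new pair implies it for the original pair.
After translating, changing the sign of $(u_2,v_2)$ if necessary, and
multiplying $\sigma_0$ and $V$ by a constant, we may assume
\[
\sigma_0(0)=1,\qquad U(0)=V(0)=0,\qquad P_0:=DU(0)\ \text{ has }\ \det P_0>0 .
\]

\emph{Step 2: producing uniform orthogonal fields.}
Since $h_3=0$, the form $v_2\,du_1-v_1\,du_2$ is closed. So near $0$ we have
$V=(J\nabla\psi)\circ U$, with $\psi\in C^{2,\alpha}$ and $\psi(0)=0$.
Conversely, every pair of this form has $h_3=0$. For invertible $P$, let
$\psi_P$ be the quadratic form belonging to the pair $(Px,-PJx)$, for which
$A=I$. With $\chi$ as in the previous proof, replace $U$ and $\psi$ by
\begin{equation}\label{eq:cut}
U^*(x)=U+\chi(x/r)(Px-U),\qquad
\psi^*(y)=\psi+\chi(P^{-1}y/r)(\psi_P-\psi),
\end{equation}
and replace $V$ by $(J\nabla\psi^*)\circ U^*$.

First take $P=P_0$, so that $Px$ and $\psi_P$ are the Taylor polynomials of $U$
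and $\psi$. For small $r$, the new pair is unchanged outside
$B'=\{|x|<2r\}$ and equals $(P_0x,-P_0Jx)$ near $0$. On $B'$ it has
$DU^*=P_0+O(r^\alpha)$ and $A=I+O(r^\alpha)$.

Next join $P_0$ to $I$ by a path of matrices of positive determinant, and
subdivide it finely as $P_0,P_1,\dots,P_l=I$. Apply \eqref{eq:cut} with
$P=P_{j+1}$ inside the disc where the pair equals $(P_jx,-P_jJx)$. By
homogeneity, this gives $DU^*=P_j+O(|P_{j+1}-P_j|)$ and
$A=I+O(|P_{j+1}-P_j|)$, with constants independent of $r$ and uniform along the
path. These errors do not accumulate, since each step acts only where $A=I$.

The final pair equals $Z^0x$ on a disc $B''\subset B'$, and Lemma \ref{lem:iso}
applies to it on $B'$. That lemma leaves $B''$ untouched. We obtain an
$\varepsilon$-flat scalar conductivity on $B'$, equal to $1$ on $B''$, with
potentials and stream functions that equal $Z^0x$ on $B''$ and are unchanged
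outside $B'$.

\emph{Step 3: inserting the cells.}
Choose infinitely many disjoint discs $D_j\subset B''$. On $D_j$ insert a
translated and scaled copy of one fixed configuration from Proposition
\ref{prop:cell}, using $(\sigma,U,V)$ if $\iota_j=0$ and
$(\tilde\sigma,\tilde U,\tilde V)$ if $\iota_j=1$. The Dirichlet integral of
the $j$th modification is at most $C|D_j|$, so the modifications sum in
$H^1_0(B'')$. The resulting conductivities are distinct and satisfy (ii) and
(iii). Taking $\varepsilon$ and $B'$ small gives (i).
\end{proof}

By (ii), measuring the two boundary voltages as well does not restore
uniqueness. Smooth functions with values in a compact subinterval of
$(\lambda,1/\lambda)$ are dense in $\mathcal S$ in $L^p$, $p<\infty$. So, for
any two currents, the conductivities that are not determined within
$\mathcal S$ are dense in it as well.

Recall that
$H_i'(\sigma)\kappa=\kappa|\nabla u_i|^2+2\sigma\nabla u_i\cdot\nabla u_i'$,
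where $\int\sigma\nabla u_i'\cdot\nabla\phi=-\int\kappa\nabla u_i\cdot\nabla\phi$
for all $\phi\in H^1(\Omega)$.

\begin{corollary}\label{cor:tcc}
In Theorem \ref{th:main}, let $f_1\ne0$, and let $\sigma\ne\tilde\sigma$ be two
of the constructed conductivities. Then
$H_1'(\sigma)(\tilde\sigma-\sigma)\ne0$. Hence \eqref{eq:tcc} fails in every
$L^\infty$ neighbourhood of $\sigma_0$, for every $\eta$ and every norm on the
data, both for $H_1$ and for the pair $(H_1,H_2)$.
\end{corollary}

\begin{proof}
Put $\kappa=\tilde\sigma-\sigma$, $u=u_1(\sigma)$ and
$\tilde u=u_1(\tilde\sigma)$. Since $\langle f_1,u\rangle=\langle
f_1,\tilde u\rangle$, the weak formulations give
\[
\int_\Omega H_1'(\sigma)\kappa=-\int_\Omega\kappa|\nabla u|^2
=-\int_\Omega\tilde\sigma|\nabla(u-\tilde u)|^2 .
\]
If this vanished, then $u=\tilde u$, and equality of the power densities would
give $\kappa|\nabla u|^2=0$. But $u$ is nonconstant and is locally the real
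part of a quasiregular map, so $\nabla u\ne0$ a.e.\ \cite{AIM}. This would
force $\kappa=0$.
\end{proof}

In particular, in the plane the cone condition in \cite[Assumption 3.1]{ZLZ}
cannot hold for a nonzero current on any $L^2$ ball of $\mathcal S$. This is a
statement about that hypothesis; it does not say that the iteration of
\cite{ZLZ} diverges.

\subsection{Uniqueness for three currents}

\begin{theorem}\label{th:three}
Let $\Omega\subset\R^2$ be a bounded, simply connected Lipschitz domain. Let
$f_1,f_2\in L^\infty(\partial\Omega)$ have mean zero, and suppose that their
primitives with respect to arc length form a sense-preserving homeomorphism
$\Phi$ of $\partial\Omega$ onto the boundary of a convex domain. Let $f_3$ be a
nonzero multiple of $f_1+f_2$. Then $\sigma\mapsto(H_1,H_2,H_3)$ is injective
on $L^\infty_+(\Omega)$.
\end{theorem}

\begin{proof}
Let $\sigma$ and $\tilde\sigma$ have the same data. Their stream functions $V$
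and $\tilde V$ solve the conductivity equations for $1/\sigma$ and
$1/\tilde\sigma$. After adding constants, both have the Lipschitz boundary
values $\Phi$, so both are continuous on $\overline\Omega$. By Theorem
\ref{th:an}, their Jacobians are positive a.e. Polarization of the data gives
\[
\sigma^{-1}DV\,DV^\top=\tilde\sigma^{-1}D\tilde V\,D\tilde V^\top .
\]
Thus $(DV)^{-1}D\tilde V$ is multiplication by a complex number $\zeta(x)$ with
$|\zeta|^2=\tilde\sigma/\sigma$. Since $V-\tilde V\in H^1_0(\Omega)^2$,
\[
0=\int_\Omega\det(DV-D\tilde V)=\int_\Omega|1-\zeta|^2\det DV .
\]
Hence $\zeta=1$ and $\sigma=\tilde\sigma$ a.e.
\end{proof}

Such currents exist on every such domain: map $\partial\Omega$ to a circle at
constant speed and differentiate. On a disc centred at the origin one can take
$x_1$, $x_2$ and $(x_1+x_2)/\sqrt2$, as in \cite{ZLZ}. By Theorems
\ref{th:main} and \ref{th:three}, the least number of fixed currents whose
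power densities determine every conductivity in $L^\infty_+(\Omega)$, on a
simply connected planar Lipschitz domain, is exactly three.

\end{document}
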